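# Two Halves Are Enough: A Short Analysis of Greedy Shared-Route Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeng, Tong, Song and Chen plan shared routes by giving each vehicle in turn the most profitable group of unassigned requests. They state two guarantees: ratio 0.5 for any order of the vehicles, and expected ratio $1/(2-0.5/C)>0.5$ for a random order, where $C$ is the largest capacity. The first follows from a classical one-line argument, which we include. The second cannot be proved in full, because we show that it is false for $C=1$ and $C=2$. In its place, we give a short proof that a uniformly random order achieves $49/96>0.5104$ for every $C$, provided that ties are broken without seeing the future order. This implies the stated ratio for all $C\ge 13$. We do not decide the stated ratio for $3\le C\le 12$. The proof rests on one cancellation between the two halves of the order, and it extends to monotone submodular objectives.

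## 1. INTRODUCTION

A ridesharing platform must decide which passengers travel together and which vehicle carries them. Zeng *et al.* [8] formalize this task as the shared-route planning query (SRPQ) problem and solve it greedily, one vehicle at a time. Their approximation result has two parts. Theorem 2 of [8] gives the ratio 0.5 for any order of the vehicles. Theorem 3 of [8] states that a random order raises it to $1/(2-0.5/C)$.

The first part is easy. The difficulty is to show that a random order helps, and the existing arguments have two limitations.

**Limitation 1.** The argument for Theorem 3 in [8] is not valid. Its Eq. (7) averages two bounds on the *total* revenue using the probability of an event that concerns a *single* vehicle. As we show, the statement itself fails for small capacities.

**Limitation 2.** The valid analyses of random-order greedy need more machinery. They solve factor-revealing linear programs [7], bound the unknown ratio in terms of itself [2], or combine integral inequalities [1].

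In this paper, our *main idea* is to cut the order exactly in the middle. As in earlier work [7, 2, 1], a symmetry argument supplies the late vehicles with a second plan. At the midpoint, the one term that is hard to estimate appears twice with opposite signs, so we never have to estimate it.

Our **contributions**, and their limits, are as follows.

- We prove Theorem 2 of [8] in full, without its case distinction (Theorem 1). This argument is classical [4, 3], and we do not claim to simplify it further.
- We prove the expected ratio $49/96$ for every capacity, assuming that tie-breaking does not see the future order (Theorem 2). This is the simplest proof we know that a random order beats 0.5. It yields Theorem 3 of [8] for $C\ge13$.
- We refute Theorem 3 of [8] for $C=1$ and $C=2$, under every tie-breaking rule (Theorem 3). For $3\le C\le12$, we obtain only $49/96$, which falls short of the stated ratio.

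Sec. 2 defines the problem. Sec. 3 treats an arbitrary order and Sec. 4 a random one. Sec. 5 gives the counterexamples, Sec. 6 discusses related work, and Sec. 7 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

We use the model of [8]. Travel times satisfy the triangle inequality. Each of the $m$ vehicles in $W$ has an initial location and a capacity, and $C$ is the largest capacity. Each request $r$ has a release time, an origin, a destination, a deadline and a payment $p_r\ge0$. We write $p(S)=\sum_{r\in S}p_r$.

**Definition 1 (Feasible Group).** *A set $S$ of requests is feasible for a vehicle $w$ if $|S|$ is at most the capacity of $w$ and some route of $w$ picks up and delivers all of $S$ on time.*

Every subset of a feasible group is feasible, since by the triangle inequality, skipping stops delays no remaining stop.

### 2.2 Problem Definition

**Definition 2 (SRPQ Problem).** *Choose pairwise disjoint feasible groups, one per vehicle, with maximum total payment.*

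In [8], each chosen group is then served by its fastest feasible route, which does not affect the revenue.

**Example 1.** *On a line with unit speed, vehicles $w_1,w_2$ of capacity 1 start at positions 2 and 0. Requests $r_1,r_2$ start and end at positions 1 and 3 and pay $1+\varepsilon$ and $1$. Both are released at time 0 with deadline 1.5. The optimum gives $r_2$ to $w_1$ and $r_1$ to $w_2$, and earns $2+\varepsilon$.*

**Table 1: Major notations**

| Notation | Description |
|---|---|
| $O_w$, $OPT$ | group of $w$ in a fixed optimal solution; the optimal revenue |
| $A_w$, $g_w$ | group that greedy gives to $w$; its payment $p(A_w)$ |
| $A$, $ALG$ | all requests assigned by greedy; their payment $p(A)$ |
| $O_V$, $A_V$ | unions of the groups $O_w$, $A_w$ over $w\in V$ |

## 3. THE GREEDY FRAMEWORK

### 3.1 Overview

The algorithms GAS and GAS-O2 of [8] both implement Algo. 1. GAS uses an arbitrary order and GAS-O2 a uniformly random one. Their index only speeds up line 2.

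```
Algorithm 1: Greedy
1 foreach vehicle w, in the given order, do
2     give w a feasible group of unassigned requests
      with maximum total payment
```

### 3.2 Approximation Analysis

All our lower bounds use the greedy rule only through the following lemma.

**Lemma 1.** *If $S$ is feasible for $w$, and $T$ contains every request assigned before the turn of $w$, then $p(S\setminus T)\le g_w$.*

*Proof.* The group $S\setminus T$ is feasible for $w$ and unassigned at its turn. □

**Theorem 1.** *For every order and every tie-breaking rule, $ALG\ge OPT/2$.*

*Proof.* By Lemma 1, $OPT\le p(A)+\sum_w p(O_w\setminus A)\le p(A)+\sum_w g_w=2\,ALG$. □

**Example 2.** *In Example 1, the order $w_1,w_2$ earns only $1+\varepsilon$. Hence Theorem 1 is tight.*

## 4. OUR ANALYSIS OF THE RANDOM ORDER

In this section the order is uniformly random. Ties are broken by any fixed rule that depends only on the instance and on the sequence of vehicles picked so far. A rule that uses independent coins is covered by conditioning on the coins.

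We may assume that 4 divides $m$. Otherwise, we add dummy vehicles that serve nothing and are ignored by the rule.

### 4.1 Revenue of a Prefix

Let $a_i$ be the expected revenue of the first $i$ vehicles, so that $a_m=\mathbb E[ALG]$. The following bound is known [7, 2]. We prove it for completeness.

**Lemma 2.** *For $0\le i<m$, we have $OPT-2a_i\le(1-i/m)^2\,OPT$.*

*Proof.* Let $V$ be the set of the first $i$ vehicles. Applying Lemma 1 to each of them gives

$$OPT\le p(A_V)+\sum_{w\in W}p(O_w\setminus A_V)\le 2p(A_V)+\sum_{w\notin V}p(O_w\setminus A_V).$$

The next vehicle $w$ is uniform outside $V$, and by Lemma 1 it earns at least $p(O_w\setminus A_V)$. Taking expectations yields $OPT-2a_i\le(m-i)(a_{i+1}-a_i)$, that is,

$$OPT-2a_{i+1}\le\Big(1-\frac2{m-i}\Big)(OPT-2a_i).$$

For $i\le m-2$, the factor lies between $0$ and $\big(\frac{m-i-1}{m-i}\big)^2$. The lemma follows by induction from $a_0=0$. □

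### 4.2 Exchanging the Two Halves

**Basic Idea.** Theorem 1 compares each vehicle with its optimal group. We also compare each vehicle of the last quarter with the group it would have taken if the second half had gone first.

**Theorem 2.** *Suppose that the order is uniformly random and that tie-breaking does not depend on the future order. Then $\mathbb E[ALG]\ge\frac{49}{96}\,OPT$ for all capacities.*

*Proof.* Let $X$ be the first half of the vehicles, $Y$ the second half, and $Z\subseteq Y$ the last quarter. As a *rehearsal*, run Algo. 1 on $Y$ alone, in a fresh uniformly random order and with all requests available. Let $B_w$ be the group of $w$ in the rehearsal, and let $B_Y,B_Z$ be the corresponding unions. Put $U=A_X\cup O_Y$. We bound $p(U\cup B_Z)$ from both sides.

(1) *Lower bound.* We have

$$p(U)=p(A_X)+p(O_Y\setminus A_X),\qquad p(U\cup B_Y)\ge OPT-p(O_X\setminus B_Y).$$

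The real run on $X$ and the rehearsal on $Y$ each process a uniformly random sequence of $m/2$ distinct vehicles from scratch. Hence $p(O_Y\setminus A_X)$ and $p(O_X\setminus B_Y)$ have the same distribution, and they cancel in expectation when the two relations are added.

Given the real order of $X$ and the rehearsal, $Z$ is a uniformly random half of $Y$. So each request of $B_Y\setminus U$ lies in $B_Z$ with probability $1/2$. Therefore

$$\mathbb E[p(U\cup B_Z)]=\frac{\mathbb E[p(U)]+\mathbb E[p(U\cup B_Y)]}2\ge\frac{OPT+a_{m/2}}2.\tag{1}$$

(2) *Upper bound.* Since $A_X\subseteq A$, Lemma 1 gives

$$p(U\cup B_Z)\le p(A)+\sum_{w\in Y}p(O_w\setminus A)+\sum_{w\in Z}p(B_w\setminus A)\le p(A)+\sum_{w\in Y}g_w+\sum_{w\in Z}g_w.\tag{2}$$

The right side has expectation $3a_m-a_{m/2}-a_{3m/4}$.

By Lemma 2, $a_{m/2}\ge\frac38OPT$ and $a_{3m/4}\ge\frac{15}{32}OPT$. Combining Eq. (1) and Eq. (2), we obtain

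$$3a_m\ge\frac12OPT+\frac32a_{m/2}+a_{3m/4}\ge\frac{16+18+15}{32}\,OPT=\frac{49}{32}\,OPT.\qquad\square$$

**Corollary 1.** *Under the assumptions of Theorem 2, the expected ratio of GAS-O2 exceeds $0.5$ for every $C$, and exceeds $1/(2-0.5/C)$ for every $C\ge13$.*

*Proof.* The inequality $\frac{49}{96}>\frac{2C}{4C-1}$ is equivalent to $4C>49$. □

### 4.3 Extension

Let $f$ be a monotone submodular function on a finite set, with $f(\emptyset)=0$, and write $f(S\mid T)=f(S\cup T)-f(T)$. Each $w$ has a nonempty family of sets. Greedy gives $w$ a member of its family with the largest marginal value $g_w$. Let $ALG=f(A)$, and let $OPT$ be the largest value of a union of one member per family. Families of singletons model a partition matroid.

**Corollary 2.** *Under the same assumptions on the order and on ties, $\mathbb E[ALG]\ge\frac{49}{96}\,OPT$ in this setting.*

*Proof.* Replace $p(S)$ by $f(S)$ and $p(S\setminus T)$ by $f(S\mid T)$ throughout. Lemma 1 holds by the greedy rule, because $f(S\mid T)$ is nonincreasing in $T$. Apart from the equality in Eq. (1), the other steps use only this property, the monotonicity of $f$, and the subadditivity of $f(S\mid T)$ in $S$.

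That equality becomes "$\ge$", which suffices. To see this, list $Y$ as $w_1,w_2,\dots$ in the rehearsal order. Then

$$f(B_Z\mid U)\ge\sum_{j:\,w_j\in Z}f\big(B_{w_j}\mid U\cup B_{w_1}\cup\dots\cup B_{w_{j-1}}\big),$$

and the right side has conditional expectation $f(B_Y\mid U)/2$. □

## 5. COUNTEREXAMPLES

Theorem 3 of [8] asserts the ratio $4/7>0.571$ for $C=2$ and the ratio $2/3$ for $C=1$. We build instances in Sec. 5.1 and refute both values in Sec. 5.2.

### 5.1 Construction

**Basic Idea.** Taking a request does the most harm when its optimal vehicle has not yet had its turn. We use the second seat for a nearly worthless *token*, whose presence steers other vehicles toward exactly such requests.

**Parameters.** For $0\le t\le5/6$, define

$$I=\int_0^{5/6}\frac{e^s}{1-s}\,ds,\qquad k=\frac1I,\qquad y(t)=e^{-t}\Big(1-k\int_0^t\frac{e^s}{1-s}\,ds\Big).$$

Then $-y'=y+k/(1-t)$, and $y$ decreases strictly from $y(0)=1$ to $y(5/6)=0$. Integrating this equation gives $\int_0^{5/6}y=1-k\ln6$.

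Fix an integer $K\ge1$ and a number $0<\varepsilon<1$. Put $\Delta=5/(6K)$, $t_j=j\Delta$ and $k'=k(1+6\Delta)$. For $1\le j\le K$, let

$$\alpha_j=\int_{t_{j-1}}^{t_j}y(t)\,dt,\qquad\beta_j=\int_{t_{j-1}}^{t_j}\frac{k}{1-t}\,dt.$$

The equation for $y'$, the monotonicity of the integrands, and $1-t_j\ge1/6$ imply

$$\sum_{h\ge j}(\alpha_h+\beta_h)=y(t_{j-1}),\qquad\alpha_j<\Delta\,y(t_{j-1}),\qquad(1-t_{j-1})\beta_j<k'\Delta.\tag{3}$$

**Requests and Vehicles.** Let $N$ be a large integer. Every vehicle has capacity 2.

1. Level $j$ has $\lfloor\alpha_jN\rfloor$ *common* requests paying $1+\varepsilon+\varepsilon/j$, and $\lfloor\beta_jN\rfloor$ *exposed* requests paying $1+\varepsilon/j$.
2. Each such request $r$ has its own vehicle, called its *owner*, which has the same level. It also has a *token* $\tau_r$, which is a request paying $\varepsilon$.
3. There are $\lfloor k'N\rfloor$ further vehicles, called *rivals*. Each has a *private* request paying 1.

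**Road Network.** Each vehicle and each request occupies its own vertex. As in the hardness reduction of [8], the origin and destination of a request coincide. All requests are released at time 0 with deadline 2.5. The edges are undirected and take unit time:

- The token $\tau_r$ is joined to $r$, to the owner of $r$, and to all common requests whose level is at most that of $r$.
- Each rival is joined to its private request and to all exposed requests.

A vehicle can cross at most two edges before the deadline. So the feasible groups of the owner of $r$ are the subsets of the pairs $\{\tau_r,x\}$, where $x$ is $r$ or a common request of at most its level. A rival can serve its private request alone, or a subset of $\{r,\tau_r\}$ for an exposed $r$.

Serving each common or exposed request by its owner, and each private request by its rival, shows that $OPT\ge m=(1+k')N-O(K)$.

### 5.2 Revenue Analysis

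**Theorem 3.** *Let the order be uniformly random. There is an SRPQ instance with $C=2$ on which $\mathbb E[ALG]<0.568\,OPT$, and one with $C=1$ on which $\mathbb E[ALG]<0.633\,OPT$. Both bounds hold under every tie-breaking rule.*

*Proof.* Consider the instance above. Call an exposed request *live* if it and its token are both unassigned. The payments force the following behavior.

(a) An owner takes its token if the token is unassigned. If it can serve an unassigned common request, it takes one of the lowest remaining level.

(b) If a live request exists, a rival takes one of the lowest level, together with its token. A rival never takes a token alone, since its private request is always available and pays more.

By (a), the owner of a live request is still waiting for its turn. By (b), an exposed request whose owner is still waiting is either live or assigned.

Generate the order by giving the vehicles independent uniform ranks in $[0,1]$. *Phase $j$* consists of the vehicles with rank in $(t_{j-1},t_j]$. By Eq. (3) and the law of large numbers, the following statements hold for all $j\le K$ with probability tending to 1 as $N\to\infty$.

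(i) Phase $j$ contains at least $\alpha_jN$ owners of level at least $j$.

(ii) The number of rivals in phase $j$ is at least the number of exposed requests of level $j$ whose owners have rank above $t_{j-1}$.

Assume (i) and (ii). We claim that after phase $j$, no common request of level at most $j$ is unassigned, and no exposed request of level at most $j$ is live. By induction, the levels below $j$ are already cleared when phase $j$ starts. By (a), each owner counted in (i) takes a common request of level $j$ as long as one remains. By (b), each rival counted in (ii) takes a live request of level $j$ as long as one remains. The counts in (i) and (ii) are large enough to clear both kinds, which proves the claim.

It follows that an owner of level $j$ with rank above $t_j$ earns at most $\varepsilon$. Every vehicle earns at most $1+3\varepsilon$, whether or not (i) and (ii) hold. By Eq. (3), the expected number of owners whose rank is at most $t_j$, where $j$ is their level, is at most

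$$N\sum_{j=1}^K(\alpha_j+\beta_j)t_j=N\Delta\sum_{j=1}^Ky(t_{j-1})\le N\Big(\int_0^{5/6}y+\Delta\Big).\tag{4}$$

Adding the rivals and dividing by $OPT\ge m$, we obtain

$$\limsup_{N\to\infty}\frac{\mathbb E[ALG]}{OPT}\le\frac{k'+1-k\ln6+\Delta}{1+k'}+3\varepsilon.$$

As $K\to\infty$ and $\varepsilon\to0$, the right side tends to $1-\ln6/(1+I)$. Using $e^{-u}\le1-u+u^2/2-u^3/6+u^4/24$ for $u\ge0$, we get

$$I=e\int_{1/6}^1\frac{e^{-u}}u\,du\le e\Big(\ln6-\frac56+\frac{35}{144}-\frac{215}{3888}+\frac{1295}{124416}\Big)<3.145.$$

Hence the limit is below $1-1.7917/4.145<0.568$.

For $C=1$, take $y(t)=e^{-t}$ on $[0,1]$, $\Delta=1/K$ and $\beta_j=0$, with no rivals. Add a level $K+1$ with $\alpha_{K+1}=1/e$. Delete the tokens but keep their vertices, and set all capacities to 1. The first two relations of Eq. (3) still hold for $j\le K$, and so does the claim about common requests. Counting every owner of level $K+1$ as served, the count in Eq. (4) becomes $N\Delta\sum_{j=1}^Ky(t_{j-1})\le N(1-1/e+\Delta)$. The bound on the ratio therefore tends to $1-1/e<0.633$. □

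## 6. RELATED WORK

**Greedy in an arbitrary order.** The ratio 0.5 goes back to Fisher, Nemhauser and Wolsey [4], for monotone submodular functions under a matroid constraint. Chekuri and Kumar [3] analyze greedy for maximum coverage with group budgets, which includes Definition 2 as a special case. Theorem 1 is this standard argument.

**Greedy in a random order.** Table 2 lists the closest analyses.

**Table 2: Analyses of random-order greedy**

| Reference | Setting | Ratio | Final step |
|---|---|---|---|
| [7] | submodular welfare | 0.5052 | factor-revealing linear program |
| [7] | second-order supermodular welfare | 0.5104 | factor-revealing linear program |
| [2] | monotone submodular, partition matroid | 0.5096 | quadratic inequality in the unknown ratio |
| [1] | second-order supermodular welfare; unweighted matching with reusable resources | 0.5119 | combination of three inequalities on rank densities |
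| this paper | monotone submodular, partition matroid | 49/96 | one linear inequality |

We borrow from all three papers. Korula, Mirrokni and Zadimoghaddam [7] introduced the prefix bound and the symmetry between the two halves. Bei, Tang and Wu [1] use an independent auxiliary run, which is our rehearsal. Their constant is larger than ours in the settings they treat.

The closest proof, and the simplest earlier one that we know, is that of Buchbinder, Feldman, Filmus and Garg [2]. They also give the late part of the order two plans and sample one of them. The differences are as follows.

(1) They bound the analogue of $p(O_X\setminus B_Y)$ by applying the unknown approximation ratio to a residual instance. We cancel this term exactly, which removes the recursion and improves the constant.

(2) They track a potential function through three stages. We charge every comparison to the final set $A$ at once, in Eq. (2).

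**Upper bounds.** Our instance for $C=1$ is a form of the triangular instance of Karp, Vazirani and Vazirani [6]; see [5] for its connection to random-order greedy. The upper bounds $7/12$ and $19/33$ in the arXiv version of [2] both exceed $4/7$, so they do not decide the case $C=2$.

## 7. CONCLUSION

We revisited both guarantees of the greedy planner of [8]. The ratio 0.5 follows from a classical one-line argument. For a uniformly random order, with ties broken without seeing the future, exchanging the two halves gives the ratio $49/96$ for every capacity and for monotone submodular objectives. The stated ratio $1/(2-0.5/C)$ therefore holds for $C\ge13$ under this assumption on ties. It is false for $C\le2$, and we leave the cases $3\le C\le12$ undecided.
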